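# Error Forgetting of Bregman Iteration without Face Identification

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies Bregman iteration, or the augmented Lagrangian method, for minimizing a polyhedral convex function $J(x)$ subject to $Ax=b$, when the subproblems are solved to a fixed tolerance $\varepsilon$. Yin and Osher showed that old errors are forgotten, assuming that the iterates stay on the optimal face. We show that this assumption can fail at every tolerance, and we remove it by measuring the errors as subgradient residuals $r^k$. After an explicit number of iterations, the distance to the solution set is bounded by a constant times the sum of a fixed number of recent differences $|r^{k+1}-r^k|$. This holds for all runs if and only if $\varepsilon$ is below the sharpness modulus of the problem. For small $\varepsilon$, one difference suffices, the subsequent distances to the optimal face have a sum of order $\varepsilon$, and averages of $\ell$ consecutive iterates are within $O(\varepsilon/\ell)$ of the solution set. Under an injectivity condition that holds for almost every $A$ in $\ell_1$-minimization, we also prove error cancellation: a fixed, sufficiently large number of cold-started ISTA steps per subproblem gives convergence to the exact solution. For $\ell_1$-minimization, the convergence is geometric if entries below any sufficiently small fixed threshold are set to zero.

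**Keywords** Bregman iteration · augmented Lagrangian method · error forgetting · error cancellation · polyhedral function · $\ell_1$ minimization

## 1 Introduction

This article concerns the problem

$$\min_{x\in\mathbb R^n}\{J(x):Ax=b\},\tag{1}$$

where $0\ne A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $J:\mathbb R^n\to(-\infty,\infty]$ is a proper polyhedral convex function. We assume that the optimal value $J_{\rm opt}$ is finite, so the solution set $X^*$ is nonempty. Examples include linear programming and basis pursuit, where $J=\mu\|\cdot\|_1$ with $\mu>0$. Bregman iteration [2,3] minimizes a sequence of functions

$$F(x;f):=J(x)+\tfrac12\|Ax-f\|^2.\tag{2}$$

A subproblem solver is commonly stopped when it finds a small subgradient. Starting from $b^1=b$, the iteration then reads

$$\text{find }x^k\text{ and }r^k\in\partial F(x^k;b^k)\text{ with }|r^k|\le\varepsilon,\tag{3a}$$

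$$b^{k+1}\leftarrow b+(b^k-Ax^k),\tag{3b}$$

where $|\cdot|$ is a norm. The tolerance $\varepsilon>0$ stays fixed. We call any sequence obeying (3) a *run*.

Let $w^k$ be the difference between $x^k$ and an exact minimizer of $F(\cdot;b^k)$. The main result of Yin and Osher [1, Theorem 4 and Corollary 1] is the *error-forgetting* bound

$$\operatorname{dist}(x^{k+1},X^*)\le\|w^{k+1}-w^k\|\quad\text{for large }k.\tag{4}$$

It assumes that the iterates eventually stay on the optimal face, and that shifting a solution by $w^k$ preserves a certain subgradient. Yin and Osher also observed that first-order subproblem solvers can drive the error far below the tolerance. They called this *error cancellation* and explained it heuristically.

The face assumption can fail for every $\varepsilon>0$, and (4) can then fail with any constant factor (Subsection 2.2). We prove three results that do not need this assumption.

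1. **Error forgetting (Theorem 1).** For every problem (1) and small $\varepsilon$, after an explicit number of iterations,
$$\operatorname{dist}(x^{k+1},X^*)\le C|r^{k+1}-r^k|.\tag{5}$$
A version with finitely many recent differences holds exactly when $\varepsilon$ is below the sharpness modulus of (1). Under a null space condition, $\ell_1$-minimization tolerates a fixed fraction of $\mu$.

2. **The optimal face (Theorem 2).** For small $\varepsilon$, the distances to the optimal face are summable, and the distance from the averaged iterates to $X^*$ tends to zero. Under an injectivity condition on the data, (4) holds up to a summable remainder.

3. **Error cancellation (Theorem 3).** Under the same condition, a fixed large number of cold-started ISTA steps per subproblem gives convergence to the exact solution. For $\ell_1$-minimization with tiny entries set to zero, the rate is geometric.

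### 1.1 Background of Inexact Bregman Iteration

Exact Bregman iteration is the proximal point method for the dual of (1) [3,4], and it terminates finitely on polyhedral problems [5]. Standard convergence results for inexact versions use tolerances that vanish or are tied to the progress of the iteration [4,6,7,8].

Results for fixed tolerances usually give an error floor. The closest to our setting is that of Pătraşcu and Irofti [9]: for weak sharp minima, proximal steps with small errors of size $\delta$ reach distance $\delta$ from the minimizers in finitely many steps. Le, Mordukhovich, and Théra [10] obtain approximate solutions of monotone inclusions by adding Tikhonov regularization. These bounds involve the size of the errors, whereas (5) involves their differences. To our knowledge, Theorems 1–3 are new.

Several of our tools come from earlier work. Sharp minima are stable under small linear perturbations [11,13], and for this reason subgradient methods tolerate noise below the sharpness modulus [11,12]. Our recursion (13) adapts the distance estimate of [5,9] to a moving solution set. For small $\varepsilon$, the multipliers eventually follow Moreau's catching-up algorithm [14], and the proof of Theorem 2 adapts the interior-ball estimate for sweeping processes [15]. The local contraction of ISTA under an injectivity condition appears in [16,17]. Finally, one cold-started ISTA step per subproblem gives linearized Bregman iteration, which solves basis pursuit when $\mu$ is large enough [18]. Theorem 3 allows any $\mu$ and takes more steps.

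### 1.2 Organization

Subsection 2.1 fixes notation, Subsection 2.2 gives the counterexample, and Subsection 2.3 collects known facts and their consequences. The three theorems are proved in Subsections 2.4–2.6. Section 3 concludes.

## 2 Main Results

### 2.1 Notation

We write $\|\cdot\|$ and $\operatorname{dist}$ for the Euclidean norm and distance, and $t_+=\max\{t,0\}$. The dual norm of $|\cdot|$ is $|\cdot|_*$, with distance $\operatorname{dist}_*$. The conjugate of $J$ is $J^*$.

- **Multipliers.** Let $\lambda^k:=b^{k+1}-b$, so $\lambda^0=0$, and put $r^0:=0$. Then (3) becomes
$$\lambda^k=\lambda^{k-1}+b-Ax^k,\qquad A^\top\lambda^k+r^k\in\partial J(x^k).\tag{6}$$
- **Tilted problems.** Let $X(r)$ be the solution set of (1) with objective $J-\langle r,\cdot\rangle$. Its dual objective is
$$g_r(\lambda):=J^*(A^\top\lambda+r)-\langle b,\lambda\rangle.$$
Call $r$ *admissible* if $g_r\not\equiv\infty$, and then let $Y(r):=\arg\min g_r$. Put $Y^*:=Y(0)$ and $d_0:=\operatorname{dist}(0,Y^*)$.
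- **Sharpness modulus.** With $\inf\emptyset=\infty$, let
$$\alpha:=\inf\left\{\frac{J(x)-J_{\rm opt}}{\operatorname{dist}_*(x,X^*)}:Ax=b,\ x\notin X^*\right\}.$$
- **Faces.** For $y\in Y^*$, let $\Phi(y):=\{x:A^\top y\in\partial J(x)\}$. The *optimal face* is $\Phi:=\bigcap_{y\in Y^*}\Phi(y)$, and $\gamma_k:=\operatorname{dist}(x^k,\Phi)$.
- **Forward errors.** Let $\hat x^k$ be any exact minimizer of $F(\cdot;b^k)$, and let $w^k:=x^k-\hat x^k$.

### 2.2 A Motivating Example

Let

$$J=\|\cdot\|_1,\qquad A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.$$

The solution is $x^*=(1,0)$. Fix $0<\varepsilon\le1$ and use the Euclidean norm in (3a). The exact first step gives $x^1=0$ and $\lambda^1=(1,0)$. For $k\ge2$, put

$$t_k=\varepsilon/k^2,\qquad s_k=t_2+\dots+t_k<\varepsilon,\qquad x^k=(1-t_k,t_k).$$

Then (6) holds with $\lambda^k=(1,-s_k)$ and $r^k=(0,s_k)$, so this is a run. Since $A^\top\lambda^{k-1}\in\partial J(x^*)$, we have $\hat x^k=x^*$ and $w^k=t_k(-1,1)$.

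The errors $w^k$ are small and even summable, but $x^k$ never has the sign pattern of $x^*$. Thus Assumption 2 of [1] fails. Moreover,

$$\frac{\|x^{k+1}-x^*\|}{\|w^{k+1}-w^k\|}=\frac{k^2}{2k+1}\to\infty,\qquad\text{while}\qquad\|x^{k+1}-x^*\|=\sqrt2\,\|r^{k+1}-r^k\|.$$

This suggests stating error forgetting in terms of residuals.

### 2.3 Related Existing Results

We use the following facts.

- **Polyhedral calculus** [19, Sections 19 and 23]. A proper polyhedral convex function has a polyhedral conjugate and finitely many distinct subdifferentials, each a polyhedron. It attains its infimum over a polyhedron whenever that infimum is finite. The sum and affine chain rules hold whenever the resulting function is proper.
- **Hoffman's bound** [20]. For each matrix $B$ there is $C$ such that $\operatorname{dist}(z,\{u:Bu\le h\})\le C\|(Bz-h)_+\|$ whenever the system is consistent.
- **Sensitivity of linear programs** [21, Theorem 10.5]. For each $B$ there is $C$, independent of $c,h,h'$, with the following property. If $\min\{c^\top z:Bz\le h\}$ and $\min\{c^\top z:Bz\le h'\}$ are finite, every solution of the first is within $C\|h-h'\|$ of a solution of the second.

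By linear programming duality, $r$ is admissible exactly when $X(r)\neq\emptyset$, and then $Y(r)\ne\emptyset$. A pair $(x,\lambda)$ lies in $X(r)\times Y(r)$ exactly when $Ax=b$ and $A^\top\lambda+r\in\partial J(x)$. For admissible $r$, the chain rule gives

$$\partial g_r(\lambda)=\{Ax-b:A^\top\lambda+r\in\partial J(x)\}.\tag{7}$$

By (6), each $r^k$ is admissible and $\lambda^k=\operatorname{prox}_{g_{r^k}}(\lambda^{k-1})$. Conversely, by (7), each proximal step for an admissible $r$ is realized by some $x$ with residual $r$. In particular, $\hat x^k$ exists.

The next lemma is known [22]. We include its short proof.

**Lemma 1** *Let $\varphi$ be a proper polyhedral convex function with a nonempty set $Z$ of minimizers. Then $a:=\inf\{|v|:v\in\partial\varphi(z),\ z\notin Z\}$ is positive, and is attained if finite. It is the largest constant for which $\varphi-\min\varphi\ge a\operatorname{dist}_*(\cdot,Z)$ outside $Z$.*

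*Proof* The infimum is taken over finitely many closed sets that miss the origin, which gives the first claim. Fix $x$ and $0<a'<a$. The function $\varphi+a'|\cdot-x|_*$ has a minimizer $z$, and $\varphi$ has a subgradient of norm at most $a'$ there. Hence $z\in Z$, and $\varphi(x)\ge\min\varphi+a'\operatorname{dist}_*(x,Z)$. Conversely, $v\in\partial\varphi(z)$ implies $\varphi(z)-\min\varphi\le|v|\operatorname{dist}_*(z,Z)$. □

Apply Lemma 1 to $J$ restricted to $\{Ax=b\}$. It gives $\alpha>0$ and (compare [13, Theorem 5.1])

$$X(r)\subset X^*\text{ if }|r|<\alpha;\qquad\text{if }\alpha<\infty,\text{ then }X(r)\not\subset X^*\text{ for some }|r|=\alpha.\tag{8}$$

**Lemma 2** *There are $L,H,\rho\in(0,\infty)$, depending only on $J,A,b$ and the norm, such that the following hold for all admissible $r,r'$.*

*(a) If $y\in Y(r)$, then $\operatorname{dist}(y,Y(r'))\le L|r-r'|$.*

*(b) If $A^\top\lambda+r\in\partial J(x)$ and $|r|<\alpha$, then $\operatorname{dist}_*(x,X^*)\le H\|Ax-b\|$.*

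*(c) If $A^\top\lambda+r\in\partial J(x)$ and $\|Ax-b\|<\rho$, then $\lambda\in Y(r)$.*

*Proof* (a) Minimizing $g_r$ amounts to minimizing $t-\langle b,\lambda\rangle$ subject to $(A^\top\lambda+r,t)\in\operatorname{epi}J^*$. In this linear program, $r$ enters only the right-hand side, and does so affinely. The sensitivity theorem applies.

(b) The point $x$ minimizes $J(z)-\langle r,z\rangle$ subject to $Az=Ax$. Write this as a linear program over $\operatorname{epi}J$ and change the right-hand side from $Ax$ to $b$. The sensitivity theorem gives $\operatorname{dist}_*(x,X(r))\le H\|Ax-b\|$ with $H$ independent of $r$. Now use (8).

(c) There are finitely many polyhedra $A\partial J^*(p)-b$. Choose $\rho>0$ no larger than the distance from the origin to any of them that misses the origin. By (7), $\partial g_r(\lambda)$ is one of these polyhedra and contains $Ax-b$. Hence it contains $0$. □

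**Lemma 3** *Let $r\in\partial F(x;b+\lambda)$ and $\lambda^+=\lambda+b-Ax$. Then*

$$\langle\lambda-\lambda^+,\lambda^+-y\rangle\ge\rho\operatorname{dist}(\lambda^+,Y(r))\quad\text{for all }y\in Y(r),\tag{9}$$

$$\|Ax-b\|\le\operatorname{dist}(\lambda,Y(r)),\qquad\operatorname{dist}(\lambda^+,Y(r))\le(\operatorname{dist}(\lambda,Y(r))-\rho)_+.\tag{10}$$

*Proof* By (7), Lemma 2(c), and Lemma 1 in the Euclidean norm, $g_r-\min g_r\ge\rho\operatorname{dist}(\cdot,Y(r))$. Since $\lambda-\lambda^+\in\partial g_r(\lambda^+)$, we get (9). It implies $\|\lambda-y\|\ge\|\lambda-\lambda^+\|$, which gives the first part of (10).

If $\lambda^+\notin Y(r)$, let $y$ be its projection onto $Y(r)$ and let $u=(\lambda^+-y)/\|\lambda^+-y\|$. The set $Y(r)$ lies in the half-space $\langle u,\cdot-y\rangle\le0$. By (9),

$$\operatorname{dist}(\lambda,Y(r))\ge\langle u,\lambda-y\rangle\ge\rho+\|\lambda^+-y\|.\qquad\square$$

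### 2.4 Error Forgetting

**Theorem 1 (Error forgetting)** *Consider iteration (3) for problem (1).*

*(i) If $\varepsilon<\alpha$ and $2L\varepsilon<\rho$, then for every run and every $k\ge d_0/(\rho-2L\varepsilon)$, we have $\lambda^k\in Y(r^k)$ and*

$$\operatorname{dist}_*(x^{k+1},X^*)\le HL\,|r^{k+1}-r^k|.\tag{11}$$

*(ii) If $\varepsilon<\alpha$, let $M=\lceil(1+L\varepsilon/\rho)^2\rceil$. For every run and every $k\ge M+d_0^2/(2\rho^2)$,*

$$\operatorname{dist}_*(x^{k+1},X^*)\le HL\sum_{j=k-M}^{k}|r^{j+1}-r^j|.\tag{12}$$

*(iii) If $\varepsilon\ge\alpha$, there is a run with $r^1=r^2=\cdots$ in which $x^k$ eventually equals a fixed point outside $X^*$. Thus (12) fails for every choice of constants.*

*Proof* Let $e_k:=\operatorname{dist}(\lambda^k,Y(r^k))$, so $e_0=d_0$. By Lemma 2(a), $\operatorname{dist}(\lambda^k,Y(r^{k+1}))\le e_k+L|r^{k+1}-r^k|$. Lemma 3 gives

$$e_{k+1}\le\big(e_k+L|r^{k+1}-r^k|-\rho\big)_+,\tag{13}$$

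$$\|Ax^{k+1}-b\|\le e_k+L|r^{k+1}-r^k|.\tag{14}$$

(i) By (13), $e_k\le(d_0-k(\rho-2L\varepsilon))_+$. So $e_k=0$ for the stated $k$, and (11) follows from (14) and Lemma 2(b).

(ii) Now the sets $Y(r^k)$ may move by more than $\rho$ in one step, so (13) alone does not bound $e_k$. We first bound $d_k:=\operatorname{dist}(\lambda^k,Y^*)$. By Lemma 2(a), $d_k$ and $e_k$ differ by at most $L\varepsilon$.

Let $y$ be the projection of $\lambda^{k-1}$ onto $Y^*$, and choose $y'\in Y(r^k)$ with $\|y'-y\|\le L\varepsilon$. With $\Delta=\lambda^k-\lambda^{k-1}$, inequality (9) gives

$$\begin{aligned}d_k^2\le\|\lambda^k-y\|^2&=d_{k-1}^2+2\langle\lambda^k-y',\Delta\rangle+2\langle y'-y,\Delta\rangle-\|\Delta\|^2\\&\le d_{k-1}^2-2\rho e_k+L^2\varepsilon^2\\&\le d_{k-1}^2-2\rho(d_k-B),\end{aligned}$$

where $B:=L\varepsilon+L^2\varepsilon^2/(2\rho)$. If $d_k>B+\rho$, then $d_{k-1}^2>d_k^2+2\rho^2$, and backward induction gives $d_0^2>2k\rho^2$. Therefore

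$$e_j\le B+\rho+L\varepsilon\le M\rho\quad\text{for all }j\ge d_0^2/(2\rho^2).$$

Applying (13) $M$ times gives

$$e_k\le(e_{k-M}-M\rho)_++L\sum_{j=k-M}^{k-1}|r^{j+1}-r^j|.$$

The first term vanishes for the stated $k$. Now (14) and Lemma 2(b) give (12).

(iii) By (8), there are $r$ with $|r|=\alpha$ and $z\in X(r)\setminus X^*$. Take steps with $r^k=r$. By (10), the multiplier enters $Y(r)$ after finitely many steps. From then on, $x^k=z$ satisfies (6) and leaves the multiplier unchanged. □

*Remark 1* Theorem 1 needs neither uniqueness nor strict complementarity, and it applies to any solver meeting (3a). If $\partial J(x^k)=\partial J(\hat x^k)$, as under the sign assumption of [1], then $A^\top Aw^k$ is a valid residual. A solver that guarantees only a small forward error $w$ meets (3a) after one ISTA step (18), since the residual (19) then has Euclidean norm at most $2\|w\|/\tau$.

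*Remark 2* Large tolerances do require a longer memory. Take $n=1$, $J(x)=|x|$, $A=1$, and $0<b\le\varepsilon\le1$, so $\alpha=\infty$. Keep $r^k=\varepsilon$ until $\lambda^k=1-\varepsilon$, and then switch permanently to $r^k=-\varepsilon$. The next $\lfloor2\varepsilon/b\rfloor$ iterates equal $0$, although the solution is $b$.

Parts (i) and (ii) use Lemma 2 only for tilts of norm at most $\varepsilon$. For sparse recovery, this gives explicit constants under the robust null space property [23].

**Corollary 1** *Let $J=\mu\|\cdot\|_1$ and $|\cdot|=\|\cdot\|_\infty$. Let $x^*\ne0$ be feasible, with support $S$. Suppose that, for some $0\le\nu<1$ and $\beta\ge0$,*

$$\|h_S\|_1\le\nu\|h_{S^c}\|_1+\beta\|Ah\|\quad\text{for all }h.$$

*Put $\omega=(1-\nu)/(1+\nu)$ and $Q=\max\{\|\lambda\|:\lambda\in\operatorname{Range}(A),\ \|A^\top\lambda\|_\infty\le1\}$. Then $X^*=\{x^*\}$ and $\alpha\ge\mu\omega$. For $\varepsilon\le\mu\omega/2$, Theorem 1(i)–(ii) holds with*

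$$H=\frac{4(Q+\beta)}{\omega},\qquad L=\frac{16Q}{\omega},\qquad\rho=\frac{\min_{i\in S}|x_i^*|}{H}.$$

*Proof* The hypothesis gives

$$\|x^*+h\|_1-\|x^*\|_1\ge\|h_{S^c}\|_1-\|h_S\|_1\ge\omega\|h\|_1-2\beta\|Ah\|,$$

which proves the first two claims.

Let $A^\top\lambda+r\in\partial J(x)$ with $|r|\le\mu\omega/2$, and let $h=x-x^*$. The component of $\lambda$ in $\operatorname{Range}(A)$ has norm at most $2\mu Q$. Hence

$$J(x)-J(x^*)\le2\mu Q\|Ah\|+\tfrac12\mu\omega\|h\|_1.$$

The two displays give $\|h\|_1\le H\|Ah\|$, which is Lemma 2(b). If $\|Ah\|<\rho$, then $x$ and $x^*$ have the same signs on $S$. So $\partial J(x)\subset\partial J(x^*)$, which gives (c).

For (a), note that $Y(r)=\{\lambda:A^\top\lambda+r\in\partial J(x^*)\}\ne\emptyset$ whenever $|r|<\mu\omega$. Let $r\ne r'$ have norm at most $\mu\omega/2$, and let $y\in Y(r)$. Put $\delta=|r'-r|$, $t=\mu\omega/4$, and $r''=r'+(t/\delta)(r'-r)$. Choose $y''\in Y(r'')$ with $y''-y\in\operatorname{Range}(A)$, so that $\|y''-y\|\le4\mu Q$. By convexity, $(ty+\delta y'')/(t+\delta)$ lies in $Y(r')$. It is within $4\mu Q\delta/t=L\delta$ of $y$. □

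### 2.5 Distance to the Optimal Face

From now on, $|\cdot|$ is the Euclidean norm; another choice changes only the constants. We show that the example of Subsection 2.2 reflects a general rule: the iterates may never reach the optimal face, but their distances to it are summable. Some statements use the following condition on the data.

**Assumption 1** *For every $y\in Y^*$, the matrix $A$ is injective on the subspace parallel to $\Phi(y)$.*

Under Assumption 1, $X^*=\{x^*\}$. Since there are finitely many faces, there is $\sigma>0$ with $\|Ah\|\ge\sigma\|h\|$ on all these subspaces.

*Remark 3* For $J=\mu\|\cdot\|_1$, Assumption 1 says that the columns $a_j$ with $|a_j^\top y|=\mu$ are linearly independent. If the entries of $A$ have a joint density, this holds almost surely, for all $b$ simultaneously (compare [24]). Indeed, almost surely every set of at most $m$ columns is independent, and no $m+1$ columns, with any signs, lie on a common affine hyperplane. Thus the Gaussian matrices tested in [1] are covered. Assumption 1 does not imply face identification, since it holds in Subsection 2.2.

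**Lemma 4** *There are $\eta_0,C_0>0$ with the following property. Let $y\in Y^*$ and $0\le\eta\le\eta_0$. If every point $x$ of a set $Z$ satisfies $\operatorname{dist}(A^\top y,\partial J(x))\le\eta$, then $Z\subset\Phi(y')$ for some $y'\in Y^*$ with $\|y'-y\|\le C_0\eta$.*

*Proof* Fix a description of each nonempty subdifferential of $J$ by linear inequalities. The conditions $A^\top y'\in\partial J(x)$, $x\in Z$, then form one of finitely many finite linear systems. The largest violation $v(y')\ge0$ of this system is a polyhedral function, so it attains its minimum on $Y^*$. The hypothesis gives $v(y)\le C'\eta$, with $C'$ independent of $Z$. Choose $\eta_0$ so that $C'\eta_0$ is smaller than every positive minimum that occurs. Then the system has a solution in $Y^*$, and Hoffman's bound gives $y'$. □

**Theorem 2 (Summable distance to the optimal face)** *Let $K=\lceil2d_0/\rho\rceil$. There are $\varepsilon_0,C>0$, depending only on $J,A,b$, such that every run with $\varepsilon\le\varepsilon_0$ has the following properties.*

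*(i) We have $\sum_{k>K}\gamma_k\le C\varepsilon$, and there is $y\in Y^*$ with $\|\lambda^k-y\|\le C\varepsilon$ for all $k\ge K$.*

*(ii) For all $j\ge K$ and $\ell\ge1$,*

$$\operatorname{dist}\Big(\frac1\ell\sum_{k=j+1}^{j+\ell}x^k,\ X^*\Big)\le\frac{C\varepsilon}{\ell}.$$

*(iii) For $k>K$, we have $\operatorname{dist}(x^{k+1},X^*)\le C(\|w^{k+1}-w^k\|+\gamma_k)$. Under Assumption 1, moreover,*

$$\big\|x^{k+1}-x^*-(w^{k+1}-w^k)\big\|\le C\gamma_k.\tag{15}$$

*Proof* Take $\varepsilon_0<\alpha$ with $4L\varepsilon_0\le\rho$. We will decrease it finitely many times. All constants, including those in $O(\cdot)$, depend only on $J,A,b$. By Theorem 1(i), $\operatorname{dist}(\lambda^k,Y^*)\le L\varepsilon$ for $k\ge K$.

We first describe $\Phi$. For $u\in Y^*$, let

$$G_u(x):=J(x)-J_{\rm opt}+\langle u,b-Ax\rangle=J(x)+J^*(A^\top u)-\langle A^\top u,x\rangle.$$

This function is nonnegative, and its zero set is $\Phi(u)$. Fix $y^\circ$ in the relative interior of $Y^*$, and let $\Pi$ be the orthogonal projection onto the subspace parallel to $Y^*$.

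If $x\in\Phi(y^\circ)$, the affine function $u\mapsto G_u(x)$ is nonnegative on $Y^*$ and vanishes at $y^\circ$. Hence it vanishes on $Y^*$. It follows that $\Phi=\Phi(y^\circ)$ and that $\Pi(Ax-b)=0$ on $\Phi$. Together with Lemma 1, this gives $c>0$ such that

$$G_{y^\circ}(x^k)\ge c\gamma_k,\qquad\|\Pi\Delta^k\|\le\|A\|\gamma_k,\tag{16}$$

where $\Delta^k:=\lambda^k-\lambda^{k-1}=b-Ax^k$.

(i) For $k>K$, apply Lemma 4 to $Z=\{x^k\}$ at the projection of $\lambda^k$ onto $Y^*$. In view of (6), it gives $y^k\in Y^*$ with $G_{y^k}(x^k)=0$ and $\|y^k-\lambda^k\|\le C_1\varepsilon$.

Let $y$ be the projection of $\lambda^K$ onto $Y^*$. By (13) and (14), $\|\lambda^K\|\le K(d_0+\rho)$, so $\|y-y^\circ\|=O(1)$. We move $y$ slightly into the relative interior by setting

$$t=(C_1\|A\|+1)\varepsilon/c,\qquad u=(1-t)y+ty^\circ,$$

where $t\le1$ if $\varepsilon_0$ is small. By (16),

$$\langle u-y^k,\Delta^k\rangle=G_u(x^k)-G_{y^k}(x^k)\ge tG_{y^\circ}(x^k)\ge tc\gamma_k.$$

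Let $V_k=\frac12\|\Pi(\lambda^k-u)\|^2$. Since $\Pi(y^k-u)=y^k-u$, we get for $k>K$

$$\begin{aligned}V_k-V_{k-1}&\le\langle\Pi(\lambda^k-u),\Delta^k\rangle=\langle y^k-u,\Delta^k\rangle+\langle\lambda^k-y^k,\Pi\Delta^k\rangle\\&\le-tc\gamma_k+C_1\varepsilon\|A\|\gamma_k=-\varepsilon\gamma_k.\end{aligned}$$

As $V_K=O(\varepsilon^2)$, summation gives $\sum_{k>K}\gamma_k=O(\varepsilon)$. Also $V_k\le V_K$, so $\|\Pi(\lambda^k-y)\|=O(\varepsilon)$. Finally, $\|(I-\Pi)(\lambda^k-y)\|\le\operatorname{dist}(\lambda^k,Y^*)\le L\varepsilon$.

(ii) Let $\bar x$ be the average. By (i), $\|A\bar x-b\|=\|\lambda^j-\lambda^{j+\ell}\|/\ell=O(\varepsilon/\ell)$. By (i) and convexity, $\operatorname{dist}(\bar x,\Phi)=O(\varepsilon/\ell)$. Apply Hoffman's bound to $X^*=\Phi\cap\{Ax=b\}$.

(iii) Let $\hat y^k=b^k-A\hat x^k=\operatorname{prox}_{g_0}(\lambda^{k-1})$. For $k>K$, (10) gives $\hat y^k\in Y^*$. Since $g_0$ is constant on $Y^*$, the point $\hat y^k$ is the projection of $\lambda^{k-1}$ onto $Y^*$. This projection factors through the projection onto the affine hull of $Y^*$, so $\|\hat y^{k+1}-\hat y^k\|\le\|\Pi\Delta^k\|$. Using $\lambda^k=\hat y^k-Aw^k$ and $Ax^{k+1}-b=\lambda^k-\lambda^{k+1}$, we obtain

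$$\|Ax^{k+1}-b-A(w^{k+1}-w^k)\|\le\|A\|\gamma_k.\tag{17}$$

Lemma 2(b) gives the first claim.

Under Assumption 1, each of the points $x^*$, $x^k$, and $\hat x^k$ with $k>K$ has a subgradient of $J$ within $O(\varepsilon)$ of $A^\top y$. By Lemma 4, they all lie in one face $\Phi(y')$. The vector in (15) equals $(\hat x^{k+1}-\hat x^k)+(x^k-x^*)$, so it is parallel to this face. By (17), its norm is at most $\|A\|\gamma_k/\sigma$. □

Under Assumption 1, (15) reduces to the identity $x^{k+1}-x^*=w^{k+1}-w^k$ of [1] whenever $x^k\in\Phi$. For $\ell_1$-minimization, this can be enforced for all large $k$.

**Corollary 2** *Let $J=\mu\|\cdot\|_1$ in Theorem 2. If every nonzero entry of every $x^k$ has magnitude greater than $\eta>0$, then $x^k\in\Phi$ for all but at most $C\varepsilon/\eta$ indices $k>K$.*

*Proof* The set $\Phi=\Phi(y^\circ)$ is a product of copies of $\{0\}$, $[0,\infty)$, and $(-\infty,0]$. Hence $x^k\notin\Phi$ implies $\gamma_k>\eta$. □

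*Remark 4* Let $\operatorname{hard}_\eta$ set all entries of magnitude at most $\eta$ to zero. This can only enlarge the subdifferential of $\mu\|\cdot\|_1$, so it increases the residual by at most $\sqrt n\|A\|^2\eta$. Corollary 2 therefore applies to any sufficiently accurate solver followed by $\operatorname{hard}_\eta$ with small $\eta$.

*Remark 5* The rate in Theorem 2(ii) is sharp. For $J(x)=|x|$, $A=b=1$, $\varepsilon<1/2$, and an exact first step, we have $x^k=1+r^k-r^{k-1}$ for $k\ge2$. The error of the average is $(r^{j+\ell}-r^j)/\ell$, which can equal $2\varepsilon/\ell$.

### 2.6 Error Cancellation

Fix $0<\tau<2/\|A\|^2$. Cold-started ISTA for $F(\cdot;f)$ is

$$x_0(f)=0,\qquad x_{i+1}(f)=T_f(x_i(f)),\qquad T_f(x):=\operatorname{prox}_{\tau J}\big(x-\tau A^\top(Ax-f)\big).\tag{18}$$

The optimality condition of the proximal step gives

$$r_i(f):=\tau^{-1}(I-\tau A^\top A)\big(x_{i-1}(f)-x_i(f)\big)\in\partial F(x_i(f);f).\tag{19}$$

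The explanation in [1] supposes that successive calls of ISTA pass through the same linear pieces. Our proof does not need this. It uses the fact that, near $x^*$, ISTA commutes with translations along the optimal face.

**Lemma 5** *Suppose $X^*=\{x^*\}$. Let $E$ be the subspace of vectors $z$ for which $\langle\cdot,z\rangle$ is constant on $\partial J(x^*)$. Then $\Phi-x^*\subset E$. Moreover, there is an open ball $W$ centered at $x^*$ such that*

$$T_{f-Az}(x-z)=T_f(x)-z$$

*whenever $z\in E$ and both $T_f(x)$ and $T_f(x)-z$ lie in $W$.*

*Proof* For $\|r\|<\alpha$, the definition of $\alpha$ gives $x^*\in X(r)$. So $0$ is interior to $\partial J(x^*)+\operatorname{Range}(A^\top)$. The relative interior of a sum of convex sets is the sum of their relative interiors [19, Corollary 6.6.2]. Hence $A^\top y$ lies in the relative interior of $\partial J(x^*)$ for some $y$, and this $y$ belongs to $Y^*$.

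For $x\in\Phi\subset\Phi(y)$, monotonicity gives $\langle p-A^\top y,x^*-x\rangle\ge0$ for all $p\in\partial J(x^*)$. Since $A^\top y$ is a relative interior point, equality holds for all such $p$. Thus $x-x^*\in E$.

As $J$ is polyhedral, $J(v)=J(x^*)+\sup_{p\in\partial J(x^*)}\langle p,v-x^*\rangle$ for all $v$ in some open ball $W$ centered at $x^*$. On $W$, the set $\partial J(v)$ consists of the maximizers $p$. So $\partial J(v-z)=\partial J(v)$ if $z\in E$ and $v,v-z\in W$. For $v=T_f(x)$, this gives

$$(x-z)-\tau A^\top\big(A(x-z)-(f-Az)\big)\in v-z+\tau\partial J(v-z),$$

which is the claimed identity. □

**Theorem 3 (Error cancellation)** *Under Assumption 1, there are $N_0$, $C$, $\eta_1>0$, and $q\in(0,1)$, depending only on $J,A,b,\tau$, such that $Cq^{N_0}\le1/2$ and the following hold for every $N\ge N_0$.*

*(i) If $x^k=x_N(b^k)$ is used in (3b), then*

$$\|x^{k+1}-x^*\|\le Cq^N\|x^k-x^*\|+C\gamma_k\quad\text{for }k>K,\tag{20}$$

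*and $\sum_k\|x^k-x^*\|<\infty$. In particular, $x^k\to x^*$.*

*(ii) If $J=\mu\|\cdot\|_1$ and $x^k=\operatorname{hard}_\eta(x_N(b^k))$ for a fixed $\eta\in(0,\eta_1]$, then*

$$\|x^{k+1}-x^*\|\le Cq^N\|x^k-x^*\|\quad\text{for all large }k.$$

*Proof* Let $R$ be the radius of $W$. In case (ii), shrink $W$ so that $R\le|x_j^*|$ for every $j$ in the support $S$ of $x^*$.

*Step 1: uniform residuals.* Let $D=\{b+\lambda:\operatorname{dist}(\lambda,Y^*)\le d_0+\rho\}$. For $f\in D$, Lemmas 2(b) and 3 show that any minimizer $\hat x$ of $F(\cdot;f)$ obeys $\|\hat x-x^*\|\le H(d_0+\rho)$.

The map $T_f$ fixes $\hat x$ and is averaged nonexpansive, with a constant depending only on $\tau\|A\|^2$ [25, Chapter 4]. Thus $\|x_i-x_{i-1}\|$ is nonincreasing, and $\sum_i\|x_i-x_{i-1}\|^2$ is at most a constant times $\|\hat x\|^2$. By (19),

$$\|r_i(f)\|\le C_2/\sqrt i\qquad(f\in D,\ i\ge1).\tag{21}$$

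*Step 2: a common face for the inner iterates.* Let $0<\delta<\min\{\alpha,\rho\}$, and choose $i_0\ge1$ with $C_2/\sqrt{i_0}\le\delta$. Suppose $y\in Y^*$, $\|f-b-y\|\le\delta$, and $i\ge i_0$. Lemmas 2 and 3 give

$$\|Ax_i(f)-b\|\le(1+L)\delta,\qquad\|x_i(f)-x^*\|\le H(1+L)\delta.$$

So the subgradient $A^\top(f-Ax_i(f))+r_i(f)$ of $J$ at $x_i(f)$ is within $((2+L)\|A\|+1)\delta$ of $A^\top y$. By Lemma 4, we can fix $\delta$, independently of $y$ and $N$, so that all these points $x_i(f)$ lie in one face $\Phi(y')$ and satisfy $\|x_i(f)-x^*\|<R/2$.

*Step 3: the outer iteration is a run.* Fix $\varepsilon\le\varepsilon_0$ so small that $2HL\varepsilon<R/2$ and that Theorem 2(i) gives $\|\lambda^k-y\|\le\delta$ for $k\ge K$. By (21) and Remark 4, we can choose $N_0\ge i_0$ and $\eta_1$ so that, in both cases, (3a) holds whenever $b^k\in D$.

We have $b^1\in D$. If (3a) holds for the first $k$ steps, then (13) gives $e_k\le d_0$, so $\operatorname{dist}(\lambda^k,Y^*)\le d_0+L\varepsilon$ and $b^{k+1}\in D$. By induction, the iteration is a run. For $k>K$, Step 2 therefore applies to both $b^k$ and $b^{k+1}$, and (11) gives $\|x^k-x^*\|<R/2$.

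*Step 4: two successive calls.* Fix $k>K$. Let $x^*+z$ be the projection of $x^k$ onto $\Phi$, and put $z'=x^k-x^*-z$. Then

$$z\in E,\qquad\|z\|\le\|x^k-x^*\|<R/2,\qquad\|z'\|=\gamma_k,\qquad b^{k+1}=b^k-Az-Az'.$$

Define $h_i:=x_i(b^{k+1})-x_i(b^k)+z$. For $i\ge i_0$, Lemma 5 gives

$$x_{i+1}(b^k)-z=T_{b^k-Az}\big(x_i(b^k)-z\big).$$

Since the proximal map is nonexpansive,

$$\|h_{i+1}\|\le\|(I-\tau A^\top A)h_i\|+\tau\|A^\top Az'\|.$$

By Step 2 and the inclusion $\Phi\subset\Phi(y')$, the vector $h_i$ is parallel to $\Phi(y')$. Hence

$$\|(I-\tau A^\top A)h_i\|^2\le\|h_i\|^2-\tau(2-\tau\|A\|^2)\|Ah_i\|^2\le q^2\|h_i\|^2,$$

where $q\in(0,1)$ is chosen with $q^2\ge1-\tau(2-\tau\|A\|^2)\sigma^2$. Thus $\|h_{i+1}\|\le q\|h_i\|+2\gamma_k$ for $i\ge i_0$.

Both calls start at $0$, and each step increases the distance between them by at most $\tau\|A^\top(b^{k+1}-b^k)\|\le2\|x^k-x^*\|$. So $\|h_{i_0}\|\le(2i_0+1)\|x^k-x^*\|$, and

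$$\|h_N\|\le(2i_0+1)q^{N-i_0}\|x^k-x^*\|+\frac{2\gamma_k}{1-q}.\tag{22}$$

*Step 5: conclusion.* Let $C=\max\{(2i_0+1)q^{-i_0},\,1+2/(1-q)\}$, and increase $N_0$ until $Cq^{N_0}\le1/2$.

In case (i), $x^{k+1}-x^*=h_N+z'$, so (22) gives (20). Summing (20) and using Theorem 2(i) gives $\sum_k\|x^k-x^*\|<\infty$.

In case (ii), Corollary 2 gives $x^k,x^{k+1}\in\Phi$ for all large $k$. Then $\gamma_k=0$ and $z=x^k-x^*$. Here $E$ consists of the vectors supported in $S$, so both iterates are supported in $S$ by Lemma 5. They are within $R/2$ of $x^*$, so their entries in $S$ are nonzero and were not changed by $\operatorname{hard}_\eta$. Hence $x^{k+1}-x^*$ agrees with $h_N$ on $S$ and vanishes elsewhere. Now (22) gives the claim. □

*Remark 6* The fixed step count cannot simply be replaced by a fixed stopping tolerance. Let $J(x)=|x|$, $A=b=1$, and $\tau=1/2$. For $f\le1$, all ISTA iterates are nonpositive. For $f>1$,

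$$x_i(f)=(1-2^{-i})(f-1),\qquad|r_i(f)|=2^{-i}(f-1).$$

Stop at the first $i\ge1$ with $|r_i(f)|\le\varepsilon$, and fix $j\ge1$. The output is at most $\varepsilon(2^j-1)$ if $i\le j$, and it exceeds $\varepsilon(2^j-\frac12)$ if $i>j$. So for the arbitrarily small tolerances $\varepsilon=1/(2^j-\frac34)$, every Bregman iterate obeys $|x^k-1|\ge\varepsilon/4$. The averages still converge for large $j$, by Theorem 2.

## 3 Conclusions

For polyhedral problems, error forgetting does not depend on identifying the optimal face, provided that the errors are measured by residuals. It holds with finite memory exactly for tolerances below the sharpness modulus. For small tolerances, only the last two residuals enter the bound, and averaging removes the error floor. Under an injectivity condition, a fixed large number of cold-started ISTA steps removes the floor for the iterates themselves. We proved a geometric rate for $\ell_1$-minimization with an arbitrarily small threshold. Whether the rate is always geometric without the threshold remains open.

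## References

1. W. Yin and S. Osher. Error forgetting of Bregman iteration. *Journal of Scientific Computing*, 54:684–695, 2013.
2. S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin. An iterative regularization method for total variation-based image restoration. *Multiscale Modeling and Simulation*, 4(2):460–489, 2005.
3. W. Yin, S. Osher, D. Goldfarb, and J. Darbon. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM Journal on Imaging Sciences*, 1(1):143–168, 2008.
4. R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1:97–116, 1976.
5. M. C. Ferris. Finite termination of the proximal point algorithm. *Mathematical Programming*, 50:359–366, 1991.
6. Y.-F. Liu, X. Liu, and S. Ma. On the non-ergodic convergence rate of an inexact augmented Lagrangian framework for composite convex programming. arXiv:1603.05738.
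7. J. Eckstein and P. J. S. Silva. A practical relative error criterion for augmented Lagrangians. *Mathematical Programming*, 141:319–348, 2013.
8. F.-Y. Liao, L. Ding, and Y. Zheng. Inexact augmented Lagrangian methods for conic programs: quadratic growth and linear convergence. arXiv:2410.22683.
9. A. Pătraşcu and P. Irofti. Complexity of inexact proximal point algorithm for minimizing convex functions with Holderian growth. arXiv:2108.04482.
10. B. K. Le, B. S. Mordukhovich, and M. A. Théra. Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536.
11. B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.
12. A. Nedić and D. P. Bertsekas. The effect of deterministic noise in subgradient methods. *Mathematical Programming*, 125:75–99, 2010.
13. Z. Xiong and R. M. Freund. Computational guarantees for restarted PDHG for LP based on "limiting error ratios" and LP sharpness. arXiv:2312.14774.
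14. J.-J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations*, 26:347–374, 1977.
15. M. D. P. Monteiro Marques. *Differential Inclusions in Nonsmooth Mechanical Problems*. Birkhäuser, 1993.
16. E. T. Hale, W. Yin, and Y. Zhang. Fixed-point continuation for $\ell_1$-minimization: methodology and convergence. *SIAM Journal on Optimization*, 19(3):1107–1130, 2008.
17. K. Bredies and D. A. Lorenz. Linear convergence of iterative soft-thresholding. arXiv:0709.1598.
18. W. Yin. Analysis and generalizations of the linearized Bregman method. *SIAM Journal on Imaging Sciences*, 3(4):856–877, 2010.
19. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
20. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.
21. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
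22. J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31:1340–1359, 1993.
23. S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
24. R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.
25. H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.
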